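# Minimax Rates up to Constants for Risk-Aware Policy Learning in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a policy from $n$ logged contextual bandit observations when performance is a functional of the reward distribution and only the optimal policy has propensities at least $b$. For $K$ actions, Natarajan dimension $d$ and an $L$-Lipschitz functional, Wan, Li and Wu (2026) proved a suboptimality bound of order $L\sqrt{d\log(nK)\log(1/\delta)/(nb)}$ at confidence $1-\delta$. We show that the minimax rate in their setting is $L\sqrt{(d\log\min\{K,1/b\}+\log(1/\delta))/(nb)}$, up to universal constants.

We then determine the rate of individual functionals. One pessimistic rule bounds the suboptimality of every monotone functional by a modulus of continuity over a logarithmically enlarged Hellinger ball, with no Lipschitz or boundedness assumption. A lower bound matches it up to constants whenever the functional is convex along mixtures or its modulus decays like a power. This gives sharp rates for conditional value-at-risk, entropic risk and non-Lipschitz spectral measures. The same method gives sharp rates for heavy-tailed rewards.

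## 1 Introduction

A decision rule learned from historical records is often judged by its bad outcomes as well as by its average. The objective is then a nonlinear functional $\rho$ of the reward distribution, such as conditional value-at-risk (CVaR). The records may also say little about most candidate rules, so a useful guarantee should require coverage of the best rule only.

Wan, Li and Wu (2026) gave a guarantee of this kind. Suppose $\rho$ is $L$-Lipschitz for the sup norm on distribution functions, and the optimal policy $\pi^*$ has propensities at least $b$. Their Corollary 4.1 states that, for large enough $n$, a pessimistic policy $\tilde\pi$ satisfies
$$
\rho_{\pi^*}-\rho_{\tilde\pi}\lesssim L\sqrt{\frac{d\log(nK^2)\log(20/\delta)}{nb}}\tag{1}
$$
with probability at least $1-\delta$. Their lower bound, of order $\sqrt{d/(nb)}$, concerns the Wasserstein distance. It transfers to $\rho$ under a reverse Lipschitz inequality.

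This leaves open which logarithms in (1) are needed, and whether $L$ measures the difficulty of a given functional. It also leaves out functionals that are not Lipschitz, including the mean of an unbounded reward, a case those authors pose as future work.

We make three contributions. First, we replace (1) by $L\sqrt{D/(nb)}$, where $D\asymp d\log\min\{K,1/b\}+\log(1/\delta)$, and prove that this is optimal in all parameters at once.

Second, we identify a modulus of continuity that bounds the suboptimality of every monotone functional (Theorem 2). It equals the minimax rate up to universal constants for every monotone functional that is convex along mixtures (Theorem 3). This covers all optimized certainty equivalents and all risk-averse spectral measures. The usual Hellinger modulus can be smaller than the minimax rate by an unbounded factor.

Third, we compute explicit rates (Corollary 4.1). For CVaR with tail mass $\alpha$, the factor $1/\alpha$ in (1) becomes $1/\sqrt\alpha$. For entropic risk with aversion $\gamma$, the factor $e^\gamma$ becomes $e^{\gamma/2}$. In both cases we determine the accompanying lower-order factors. We also obtain sharp rates for Wasserstein-Lipschitz functionals of unbounded rewards.

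### 1.1 Related Works

**Offline policy learning.** With two actions and uniform overlap, rates of order $\sqrt{d/n}$ are known for the mean (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). They are also known for rank-dependent and tail welfare (Kitagawa and Tetenov, 2021; Fan et al., 2025). Jin et al. (2025) use pessimism to require overlap only for the optimal policy, and are optimal for the mean up to logarithms. Gabbianelli et al. (2024) weaken the coverage requirement further for finite classes and PAC-Bayesian learners. Our term $d\log(1/\alpha)$ for CVaR is analogous to the logarithm that Hanneke et al. (2024) show proper classifiers must pay when the best error is small.

**Risk-aware learning.** Off-policy evaluation through distribution functions is due to Chandak et al. (2021) and Huang et al. (2021). A $1/\sqrt\alpha$ dependence appears in online CVaR bandits (Wang et al., 2023). Wang et al. (2026) study offline reinforcement learning with optimized certainty equivalents in tabular and linear models. Mulumudi et al. (2026) study supervised CVaR minimization with heavy tails. For general functionals and policy classes under single-policy overlap, the bounds of Wan et al. (2026) are the best we know of.

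**Techniques.** Hellinger moduli characterize the estimation of linear functionals (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). Combining monotonicity with a nearby dominated distribution is an established idea in monotone stochastic optimization (Guo et al., 2021; Hu and Ghuge, 2026). We also use isotonic projection (Robertson et al., 1988) and offset symmetrization (Liang et al., 2015). Our lower bound adapts the second-moment analysis of a path planted in a tree by Arias-Castro et al. (2008).

## 2 Preliminaries

The letters $c,C$ denote positive universal constants, which may change between occurrences. We identify a law with its distribution function and write $P\phi=\int\phi\,dP$.

**Contextual bandit.** The observations $Z_i=(X_i,A_i,Y_i)$, $i\le n$, are i.i.d. There are $K$ actions, and the propensities $\beta(x,a)=\mathbb P(A=a\mid X=x)$ are known. Rewards lie in a closed interval $I\subseteq\mathbb R$, possibly unbounded. A deterministic policy $\pi$ has reward law $F^\pi$, value $\rho_\pi=\rho(F^\pi)$ and overlap
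$$
\beta_\pi=\inf_x\beta(x,\pi(x)).
$$
An optimal policy $\pi^*$ maximizes $\rho_\pi$ over a class $\Pi$. All $F^\pi$ belong to a known set $\mathcal M$ on which $\rho$ is finite. Unless stated otherwise, $\mathcal M$ consists of all laws on $I$.

**Policy class complexity.** A set of contexts is shattered if one can assign two distinct actions to each of its points so that every selection among them is realized in $\Pi$. We assume that shattered sets have at most $d$ points, where $d\ge1$. That is, the Natarajan dimension is at most $d$. We take $\Pi$ countable, only to avoid measurability questions. For $b\in(0,1]$ and a fixed $\delta\in(0,1)$, put
$$
k_b=\min\{K,\lfloor1/b\rfloor\},\qquad D_b=d\log(ek_b)+\log\frac1\delta,\qquad
\epsilon_b=\sqrt{\frac{D_b}{nb}},\qquad \kappa_b=\frac d{D_b}\le1 .
$$
A subscript $\pi$ on these quantities means $b=\beta_\pi$.

**Risk functionals.** Write $G\preceq F$ if $F(t)\le G(t)$ for all $t$. A functional $\rho$ is

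- *monotone* if $G\preceq F$ implies $\rho(G)\le\rho(F)$;
- *$L$-Lipschitz* if $|\rho(F)-\rho(G)|\le L\|F-G\|_\infty$;
- *convex along mixtures* if $\rho((1-s)F+sG)\le(1-s)\rho(F)+s\rho(G)$ for $s\in[0,1]$.

An optimized certainty equivalent $\sup_x\{x+\mathbb E\,U(Y-x)\}$ with nondecreasing $U$ is monotone and convex along mixtures. So is a risk-averse spectral measure on $[0,1]$, which has the form $1-\int_0^1g(F(t))\,dt$ with $g$ increasing and concave.

**A modulus of continuity.** For finite measures $P,Q$, let $M=(P+Q)/2$ and $u=d(P-Q)/d(P+Q)\in[-1,1]$. For $r>0$ define
$$
\Delta_r(P,Q)=\sup_{|\phi|\le r}\Big\{(P-Q)\phi-\tfrac12(P+Q)\phi^2\Big\}=\int h_r(u)\,dM.\tag{2}
$$
Here $h_r$ is the Huber function: $h_r(x)=x^2$ for $|x|\le r$, and $h_r(x)=2r|x|-r^2$ otherwise. Let $\Delta_r^{\rm m}$ be the same supremum restricted to $\phi$ that are nondecreasing or nonincreasing.

**Definition 2.1.** Let $\epsilon>0$ and $\kappa\in[0,1]$. Two laws $F,G$ are *$(\epsilon,\kappa)$-close* if
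$$
\Delta_{\lambda\epsilon}(F,G)\le\epsilon^2(1+\kappa\log\lambda)\qquad\text{for all }\lambda\ge1.\tag{3}
$$
They are *weakly $(\epsilon,\kappa)$-close* if (3) holds for $\Delta^{\rm m}$. The modulus of $\rho$ is
$$
\omega_\kappa(\epsilon)=\sup\{\rho(F)-\rho(G):F,G\text{ are }(\epsilon,\kappa)\text{-close}\}.
$$

Condition (3) is equivalent to $\int h_\lambda(u/\epsilon)\,dM\le1+\kappa\log\lambda$, so it weakens as $\epsilon$ grows. For $\kappa=0$ it reads $\int u^2dM\le\epsilon^2$, which describes a Hellinger ball up to constants.

The intuition for the extra term is as follows. A discrepancy of size $\lambda\epsilon$ occupies probability about $\lambda^{-2}$, and a class of dimension $d$ can hide it in $\lambda^{\Theta(d)}$ places.

## 3 Pessimistic Learning with Monotone Tests

### 3.1 Offline Risk-Aware Evaluation

For $\beta_\pi>0$, consider the importance sampling measure
$$
\hat F^\pi=\frac1n\sum_{i=1}^nw_\pi(X_i,A_i)\,\delta_{Y_i},\qquad w_\pi(x,a)=\frac{\mathbf 1\{a=\pi(x)\}}{\beta(x,\pi(x))}.
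$$
Let $C_0\ge1$ be the universal constant of Theorem 1. When $\beta_\pi>0$ and $\epsilon_\pi\le1$, define
$$
\mathcal C_\pi=\Big\{G\in\mathcal M:\ \Delta^{\rm m}_{\lambda\epsilon_\pi}(\hat F^\pi,G)\le C_0\,\epsilon_\pi^2(1+\kappa_\pi\log\lambda)\ \text{ for all }\lambda\ge1\Big\}.
$$
For all other policies, set $\mathcal C_\pi=\mathcal M$. These sets do not depend on $\rho$.

### 3.2 Pessimistic Policy Learning

The learned policy is
$$
\tilde\pi\in\operatorname*{argmax}_{\pi\in\Pi}\ \inf_{G\in\mathcal C_\pi}\rho(G).\tag{4}
$$
If the maximum is not attained, an approximate maximizer adds only its tolerance to the bounds below. The rule needs neither a Lipschitz constant nor the overlap of $\pi^*$.

**Proposition 1.** Suppose $F^\pi\in\mathcal C_\pi$ for all $\pi\in\Pi$. Then, for every $\pi$ with $\beta_\pi\ge b>0$,
$$
\rho_{\tilde\pi}\ge\inf\{\rho(G):G\in\mathcal M\text{ is weakly }(9C_0\epsilon_b,\kappa_b)\text{-close to }F^\pi\}.
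$$

*Proof.* We have $\rho_{\tilde\pi}\ge\inf_{\mathcal C_{\tilde\pi}}\rho\ge\inf_{\mathcal C_\pi}\rho$. For $G\in\mathcal C_\pi$, Lemma C.1 gives
$$
\Delta^{\rm m}_{\lambda\epsilon_\pi}(F^\pi,G)\le9C_0\epsilon_\pi^2(1+\kappa_\pi\log\lambda),\qquad\lambda\ge1.
$$
This also holds when $\epsilon_\pi>1$, because $\Delta_r\le1$ for probability laws.

Now $\epsilon_\pi\le\epsilon_b$ and $\kappa_\pi\epsilon_\pi^2\le\kappa_b\epsilon_b^2$. Replacing $\lambda$ by $\lambda\epsilon_b/\epsilon_\pi$ and using $1+\log x\le x$ gives
$$
\Delta^{\rm m}_{\lambda\epsilon_b}(F^\pi,G)\le9C_0\epsilon_b^2(1+\kappa_b\log\lambda).
$$
Finally, $\Delta^{\rm m}_{tr}\le t\Delta^{\rm m}_r$ for $t\ge1$, as one sees by replacing $\phi$ with $\phi/t$. Take $t=9C_0$. ∎

## 4 Theoretical Results

We first show that the confidence sets are valid simultaneously. We then derive suboptimality bounds and match them from below.

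### 4.1 A Uniform Concentration Inequality

**Theorem 1.** There is a universal $C_0\ge1$ such that, with probability at least $1-\delta$,
$$
\Delta^{\rm m}_{\lambda\epsilon_\pi}(\hat F^\pi,F^\pi)\le C_0\,\frac{d\log(ek_\pi\lambda)+\log(1/\delta)}{n\beta_\pi}
$$
for all $\lambda\ge1$ and all $\pi\in\Pi$ with $\beta_\pi>0$ and $\epsilon_\pi\le1$. On this event, $F^\pi\in\mathcal C_\pi$ for every $\pi$.

The proof is in Appendix B.1. The bound has no $\log n$ factor and no additional cost for handling all overlap levels together.

### 4.2 Suboptimality Bounds

When $\epsilon_b\le1$, put
$$
\zeta_b=\frac{D_b+d\log(nb/D_b)}{nb}.
$$

**Theorem 2.** On the event of Theorem 1, the following hold for every $b\in(0,1]$ and every $\pi\in\Pi$ with $\beta_\pi\ge b$.

(a) If $\rho$ is monotone, then
$$
\rho_{\tilde\pi}\ \ge\ \inf\{\rho(G):G\text{ is }(9C_0\epsilon_b,\kappa_b)\text{-close to }F^\pi\}\ \ge\ \rho_\pi-C\,\omega_{\kappa_b}(\epsilon_b).
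$$

(b) If $\rho$ is $L$-Lipschitz, whether monotone or not, then
$$
\rho_\pi-\rho_{\tilde\pi}\le CL\sqrt{\frac{d\log(e\min\{K,1/b\})+\log(1/\delta)}{nb}}.
$$

(c) Let $\mathcal M=\{F:\int|y|^p\,dF\le1\}$ and $\epsilon_b\le1$. Suppose $\rho$ is $L$-Lipschitz on $\mathcal M$ for the Wasserstein distance $W_1$. Then, with $C_p$ depending only on $p$,
$$
\rho_\pi-\rho_{\tilde\pi}\le\begin{cases}C_pL\,\epsilon_b,&p>2,\\ C_pL\,\zeta_b^{1-1/p},&1<p<2.\end{cases}
$$

The proof is in Appendix B.2. Taking $\pi=\pi^*$ in part (b) improves (1) under the same overlap assumption, with no condition on the sample size.

**Remark 4.1.** Wan et al. (2026) also give sup-norm bands for policies with $\beta_\pi=0$. Intersecting $\mathcal C_\pi$ with those bands preserves both sets of guarantees, with the two failure probabilities added.

### 4.3 Minimax Optimality

Fix $n,d,K,b,\delta$ and $\rho$. Call an environment and behavior policy *admissible* if some optimal policy has $\beta_{\pi^*}\ge b$. Let $\mathfrak R(\Pi)$ be the infimum of all $r$ for which some learner $\hat\pi$, with values in $\Pi$, satisfies
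$$
\mathbb P(\rho_{\pi^*}-\rho_{\hat\pi}>r)\le\delta
$$
on every admissible instance. The learner may be randomized and may know $\rho$, $b$ and $\beta$. Let $\mathfrak R$ be the supremum of $\mathfrak R(\Pi)$ over $K$-action classes of Natarajan dimension at most $d$.

**Theorem 3.** Let $n,d\ge1$, $K\ge2$, $0<b\le1/2$ and $0<\delta\le1/4$, and let $\rho$ be monotone.

(a) If $\rho$ is convex along mixtures, then
$$
c\,\omega_{\kappa_b}(\epsilon_b)\le\mathfrak R\le C\,\omega_{\kappa_b}(\epsilon_b).
$$

(b) Without convexity, the upper bound still holds, and for every $B\ge2$,
$$
\omega_{\kappa_b}(\epsilon_b)\le C\,\mathfrak R\log B+\omega_{\kappa_b}(\epsilon_b/B).
$$

Both lower bounds hold for a single class that depends only on $d$ and $k_b$.

The proof is in Appendix B.3. By part (b), the two bounds match up to a factor $C\log B$ whenever the modulus is finite and dividing its argument by $B$ halves it.

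**Corollary 4.1.** Let $K,b,\delta$ be as in Theorem 3. Write $D=D_b$ and $\zeta=\zeta_b$, and suppose $nb\ge D$. Rewards lie in $[0,1]$ except in the last row.

| Risk functional | Order of $\mathfrak R$ |
|---|---|
| Worst $L$-Lipschitz functional | $L\sqrt{D/(nb)}$ |
| CVaR of either tail, with tail mass $\alpha\in(0,1]$ | $\min\Big\{1,\sqrt{\dfrac{D+d\log(1/\alpha)}{nb\alpha}}\Big\}$ |
| $-\gamma^{-1}\log\mathbb Ee^{-\gamma Y}$, for $\gamma\ge1$ and $nb\ge16e^\gamma(D+d\gamma)$ | $\dfrac{e^{\gamma/2}}\gamma\sqrt{\dfrac{D+d\gamma}{nb}}$ |
| $1-\int_0^1F(t)^\gamma dt$, for $0<\gamma<1$ | $\sqrt{D/(nb)}$ if $\gamma>1/2$; $\ \zeta^\gamma$ if $\gamma\le1/2$ |
| Worst functional in the setting of Theorem 2(c) | $L\sqrt{D/(nb)}$ if $p>2$; $\ L\zeta^{1-1/p}$ if $1<p<2$ |

The constants are universal in the first three rows and depend only on $\gamma$ or $p$ in the last two.

The proof is in Appendix A. In the fourth row with $\gamma\le1/2$, the same calculation gives the Hellinger modulus $\omega_0(\epsilon_b)\asymp\epsilon_b^{2\gamma}$. As $n$ grows, this falls short of $\mathfrak R$ by a factor of order $(\log n)^\gamma$. The logarithmic term in (3) is therefore necessary.

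## 5 Conclusion

Under overlap for the optimal policy alone, rule (4) is minimax optimal up to universal constants over the Lipschitz functionals. It is also optimal for each monotone functional that is convex along mixtures. The rate for an individual functional is the modulus $\omega_\kappa$, which can be much smaller than its Lipschitz constant suggests.

The result has three limitations. Optimality is in the worst case over classes of dimension $d$, among learners that return a member of the class, so particular classes can be easier. For a nonconvex functional with a slowly varying modulus, our two bounds need not match. Finally, we make no claim that (4) can be computed efficiently.

## Appendix A. Common Risk Functionals and Their Moduli

For $v\in(0,1]$, let $\ell(v)=1+\kappa\log(1/v)$. Then $\ell(v)\le\min\{1/v,2/\sqrt v\}$. The function $v\ell(v)$ is increasing, and $\ell(v)/v$ is decreasing.

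For $\epsilon\le1$, put $\zeta=\epsilon^2\ell(\epsilon^2)\in[\epsilon^2,1]$. This equals $\zeta_b$ at $(\epsilon_b,\kappa_b)$. Considering $v\le\zeta$ and $v>\zeta$ separately gives
$$
\min\{v,\epsilon\sqrt{v\ell(v)}\}\le\min\{v,\sqrt{v\zeta}\}.\tag{5}
$$

**Lemma A.1.** (i) Let $F,G$ be weakly $(\epsilon,\kappa)$-close. If $\phi:I\to[0,1]$ is monotone and $(F\phi+G\phi)/2\le v\le1$, then
$$
|F\phi-G\phi|\le2\min\{v,\epsilon\sqrt{v\ell(v)}\}.
$$

(ii) Let $0<v\le1/2$ and $0\le z\le\min\{1,\frac\epsilon6\sqrt{\ell(v)/v}\}$. Two laws on the same two points, giving masses $v(1+z)$ and $v(1-z)$ to one of them, are $(\epsilon,\kappa)$-close.

*Proof.* (i) The bound $2v$ is immediate. Take $\lambda=\sqrt{\ell(v)/v}\in[1,1/v]$ and test (2) with $\pm\lambda\epsilon\phi$. This gives
$$
\lambda\epsilon|F\phi-G\phi|\le\lambda^2\epsilon^2v+\epsilon^2\ell(v)=2\epsilon^2\ell(v).
$$

(ii) Here $\int u^2dM\le2vz^2$ and $\int|u|\,dM=2vz$. Since $h_\lambda(x)\le\min\{x^2,2\lambda|x|\}$,
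$$
\int h_\lambda(u/\epsilon)\,dM\le\min\Big\{\frac{\ell(v)}{18},\ \frac23\lambda\sqrt{v\ell(v)}\Big\}.
$$
If $\lambda\ge v^{-1/4}$, then $\ell(v)\le4(1+\kappa\log\lambda)$ and the first term suffices. Otherwise the second term is at most $2\sqrt2/3<1$. ∎

We now prove Corollary 4.1, writing $\epsilon=\epsilon_b$ and $\kappa=\kappa_b$. Lower-tail CVaR, entropic risk and the power functional are monotone and convex along mixtures. For these, Theorem 3(a) reduces the claim to computing the modulus.

**Conditional value-at-risk.** For the lower tail, $\rho(F)=1-\alpha^{-1}\int_0^1\min\{F(t),\alpha\}\,dt$. Let $x=F(t)<y=G(t)$ for a close pair. Lemma A.1(i) gives $y-x\le2\epsilon\sqrt{y\ell(y)}$.

If $y\le\alpha$, this is at most $2\epsilon\sqrt{\alpha\ell(\alpha)}$. If $x<\alpha<y$, then $1-x/\alpha\le1-x/y\le2\epsilon\sqrt{\ell(\alpha)/\alpha}$. Hence $\omega_\kappa(\epsilon)\le\min\{1,2\epsilon\sqrt{\ell(\alpha)/\alpha}\}$.

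Conversely, apply Lemma A.1(ii) on $\{0,1\}$ to the mass at $0$, with $v=\alpha/2$. The two values of $\rho$ differ by $z$, and the largest allowed $z$ matches the upper bound.

The upper tail has the same modulus by reflection. It is linear along the segment joining the reflected pair, so Lemma B.2 gives its lower bound. The first row follows from Theorem 2(b) and the case $\alpha=1$, since $L$ times the mean is $L$-Lipschitz.

**Entropic risk.** Put $v=e^{-\gamma}$ and $z=\epsilon\sqrt{\ell(v)/v}\le1/4$. Take $\phi(t)=e^{-\gamma t}$, and let $x=F\phi\le y=G\phi$ for a close pair. Since $y\ge v$, Lemma A.1(i) gives $1-x/y\le2z$. Thus $\log(y/x)\le4z$.

The pair on $\{0,1\}$ with masses $v(1\mp z/6)$ at $0$ is close and has $y/x\ge1+z/12$. Therefore $\omega_\kappa(\epsilon)\asymp z/\gamma$.

**Power spectral measures.** For $x=F(t)<y=G(t)$ we have $y^\gamma-x^\gamma\le y^{\gamma-1}(y-x)$. By Lemma A.1(i) and (5), this is at most $C_\gamma\epsilon$ if $\gamma>1/2$, and at most $2\zeta^\gamma$ if $\gamma\le1/2$.

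For the lower bounds, use Lemma A.1(ii) with $(v,z)=(1/2,\epsilon/6)$ and $(v,z)=(\zeta/2,1/6)$, respectively. The second choice is allowed because $\zeta/2\le\epsilon$, which gives $\ell(\zeta/2)\ge\ell(\epsilon^2)/2$.

**Unbounded rewards.** The upper bounds are Theorem 2(c). For the lower bounds, let $\rho$ be $L$ times the mean. Rewards in $[0,1]$ settle the case $p>2$.

For $p<2$, apply Lemma B.2 to the pair on $\{0,\zeta^{-1/p}\}$ with masses $\frac\zeta2(1\pm\frac16)$ at the larger point. In the resulting environments, every policy's law is supported on these two points and is dominated by the larger law. It therefore belongs to $\mathcal M$. The two means differ by $\zeta^{1-1/p}/6$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 1

For a bounded set $V\subset\mathbb R^n$, write
$$
S_V(\xi)=\sup_{v\in V}\{2\langle\xi,v\rangle-\|v\|^2\}.
$$
Below, $\xi$ is standard Gaussian, $\odot$ is the coordinatewise product, and $\Psi$ is the set of monotone sequences in $[-1,1]^n$.

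Fix an integer $k\ge1$ and a number $R\ge\sqrt d$. Let
$$
\Pi_k=\{\pi:\beta_\pi\ge d/n,\ k_\pi=k\},\qquad\mathcal A_k(x)=\{\pi(x):\pi\in\Pi_k\}.
$$
Then $|\mathcal A_k(x)|\le k$. Indeed, either $k=K$, or every action in this set has propensity greater than $1/(k+1)$. For nonempty $\Pi_k$, define
$$
T=\sup_{\pi\in\Pi_k}2n\beta_\pi\,\Delta^{\rm m}_{R/\sqrt{n\beta_\pi}}(\hat F^\pi,F^\pi).
$$

*Step I: Symmetrization.* Let $f$ range over the functions $\beta_\pi w_\pi(x,a)\phi(y)$, with $\pi\in\Pi_k$ and $\phi$ monotone and bounded by $R/\sqrt{n\beta_\pi}$. Importance sampling is unbiased and $0\le\beta_\pi w_\pi\le1$, so
$$
T\le\sup_f\Big\{\sum_i(2f-f^2)(Z_i)-n\,\mathbb E(2f+f^2)\Big\}.
$$
Introduce an independent sample $Z_i'$ and independent uniform signs $\sigma_i$. For $s>0$, Jensen's inequality and exchangeability give
$$
\mathbb Ee^{sT}\le\mathbb E\exp\Big(s\sup_f\sum_i\big[2\sigma_i(f(Z_i)-f(Z_i'))-f(Z_i)^2-f(Z_i')^2\big]\Big).
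$$
Splitting the supremum and applying Cauchy–Schwarz bounds this by
$$
\mathbb E\exp\Big(2s\sup_f\sum_i\big[2\sigma_if(Z_i)-f(Z_i)^2\big]\Big).
$$

Condition on the data and sort them by reward. The vector $(f(Z_i))_i$ lies in $V=\mathcal U\odot\Psi$, where $\mathcal U=\{a^\pi:\pi\in\Pi_k\}$ and
$$
a_i^\pi=R\sqrt{\beta_\pi/n}\;w_\pi(X_i,A_i).
$$
Let $\mu=\mathbb E|\xi_1|\in[2^{-1/2},1]$, and realize $\sigma$ as $\mathbb E[\xi/\mu\mid\operatorname{sign}\xi]$. The function $S_V$ is convex. Also $S_V(\xi/\mu)\le\mu^{-2}S_V(\xi)$, because $\mu V\subseteq V$. Hence
$$
\mathbb Ee^{sT}\le\mathbb Ee^{4sS_V(\xi)}.\tag{6}
$$

*Step II: Bounding the exponential moment.* Put
$$
\bar a_i=\frac{R\,\mathbf 1\{A_i\in\mathcal A_k(X_i)\}}{\sqrt{n\beta(X_i,A_i)}}.
$$
Then
$$
a_i^\pi=\bar a_i\cdot\mathbf 1\{A_i=\pi(X_i)\}\cdot\min\Big\{1,\sqrt{\beta_\pi/\beta(X_i,A_i)}\Big\}.
$$
As $\beta_\pi$ varies, the last factor runs through a totally ordered family of vectors. Apply Lemma C.4 to the last two factors, with weights proportional to $\bar a_i^2$. The case $\bar a=0$ is trivial. It follows that for $0<t\le1$, the set $\mathcal U$ has a $t\|\bar a\|$-net of log-cardinality at most $Cd\log(2k/t)$.

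Lemma B.1 below and Lemma C.5(i) now give
$$
\mathbb E_\xi e^{S_V/32}\le[2k(1+\|\bar a\|^2/d)]^{Cd}.
$$
By Jensen's inequality, for a small universal $s>0$,
$$
\mathbb E_\xi e^{4sS_V}\le[2k(1+\|\bar a\|^2/d)]^d .
$$

Write $\|\bar a\|^2=R^2\bar w$. The variable $d\bar w/k$ is a sum of independent terms in $[0,1]$, since actions in $\mathcal A_k(x)$ have propensity at least $d/n$. Its mean is at most $d$, so $\mathbb Ee^{d\bar w/k}\le e^{2d}$. Moreover,
$$
1+R^2\bar w/d\le(kR^2/d)\,e^{\bar w/k}.
$$
Together with (6), this gives
$$
\mathbb Ee^{sT}\le(2e^2k^2R^2/d)^d.\tag{7}
$$

*Step III: Union bound.* Let $D=d\log(ek)+\log(1/\delta)$ and $R=2^j\sqrt D$ for $j\ge0$. Apply Markov's inequality to (7) with failure probability $\delta/(4k^22^j)$. Since $d\log(D/d)\le D$, we obtain $T\le C(D+dj)$. These failure probabilities sum over $k$ and $j$ to less than $\delta$.

Every policy with $\epsilon_\pi\le1$ belongs to $\Pi_{k_\pi}$, and for it $R/\sqrt{n\beta_\pi}=2^j\epsilon_\pi$. Taking $j=\lceil\log_2\lambda\rceil$ proves the theorem. ∎

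**Lemma B.1.** Let $\mathcal U\subset\prod_i[0,\bar a_i]$. Suppose that for each $0<t\le1$ it has a $t\|\bar a\|$-net of log-cardinality at most $Cd\log(2k/t)$. Then
$$
\mathbb ES_{\mathcal U\odot\Psi}\le C'd\Lambda,\qquad\Lambda=\log[2k(1+\|\bar a\|^2/d)],
$$
where $C'$ depends only on $C$.

*Proof.* Choose a $\sqrt d$-net $\mathcal N\subset\mathcal U$ with $\log|\mathcal N|\le Cd\Lambda$, and let $a'$ be the net point assigned to $a$. For $\psi\in\Psi$,
$$
\|a\odot\psi\|^2\ge\tfrac12\|a'\odot\psi\|^2-d.
$$
Since $\psi/2\in\Psi$, it follows that
$$
S_{\mathcal U\odot\Psi}\le d+2\max_{a'\in\mathcal N}S_{a'\odot\Psi}+2\sup_{a,\psi}\langle\xi,(a-a')\odot\psi\rangle.
$$
By both parts of Lemma C.5, the expected maximum is at most
$$
32\log(2|\mathcal N|)+C\log(2+\|\bar a\|^2)\le Cd\Lambda.
$$

The last term is linear in $\psi$. We may therefore restrict $\psi$ to sign sequences with at most one sign change, which form two totally ordered families. The resulting vectors $(a-a')\odot\psi$ have norm at most $\sqrt d$.

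To cover them at scale $t\sqrt d$, enumerate $a'$, approximate $a$ using the hypothesis, and approximate $\psi$ in the seminorm $\|\bar a\odot\psi\|$ using Lemma C.4(ii). The log-cardinality is at most $Cd(\Lambda+\log(1/t))$. Dudley's entropy integral bounds the expected supremum by
$$
C\sqrt d\int_0^1\sqrt{d(\Lambda+\log(1/t))}\,dt\le Cd\Lambda.\qquad∎
$$

### B.2 Proof of Theorem 2

By Proposition 1, it suffices to consider a law $G\in\mathcal M$ that is weakly $(9C_0\epsilon_b,\kappa_b)$-close to $F=F^\pi$.

(a) Lemma C.2 supplies $G_-\preceq G$ that is $(9C_0\epsilon_b,\kappa_b)$-close to $F$. Since $\rho(G)\ge\rho(G_-)$, the first inequality follows. The second follows from Lemma C.3.

(b) Lemma A.1(i), applied to indicators of half-lines with $v=1$, gives $\|F-G\|_\infty\le18C_0\epsilon_b$.

(c) For $t>0$, both laws give each of $(-\infty,-t]$ and $(t,\infty)$ mass at most $v_t=\min\{1,t^{-p}\}$. By Lemma A.1(i),
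$$
W_1(F,G)=\int|F(t)-G(t)|\,dt\le C\int_0^\infty\min\Big\{v_t,\epsilon_b\sqrt{v_t\ell(v_t)}\Big\}\,dt.
$$
For $p>2$, this is at most $C_p\epsilon_b$. For $1<p<2$, apply (5) and split the integral at $t=\zeta_b^{-1/p}$. Each part is at most $C_p\zeta_b^{1-1/p}$. ∎

### B.3 Proof of Theorem 3

The upper bound is Theorem 2(a). For the lower bounds, we drop the subscript $b$ and note that $k\ge2$.

Let $\mathcal T$ be a forest of $64$ infinite rooted binary trees, with roots at depth $0$. The context space is $\{1,\dots,d\}\times\mathcal T$, and its $d$ copies of $\mathcal T$ are called *blocks*. Label the actions $0,\dots,K-1$.

A *trail* consists of an action $a\in\{1,\dots,k-1\}$ and an infinite path from a root that eventually always turns left. Its *type* is the pair formed by its action and its root, so there are $64(k-1)$ types. A policy in the class $\Pi^\circ$ chooses one trail in each block. It plays the trail's action on the path and action $0$ elsewhere.

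Within a block, a nonzero action at a node determines the action at every node of equal or smaller depth. A shattered set therefore has at most one point per block. A set with one root from each block is shattered, so $\Pi^\circ$ has Natarajan dimension $d$.

Set $\beta(x,a)=b$ for $1\le a<k$ and $\beta(x,0)=1-(k-1)b\ge b$. Every policy in $\Pi^\circ$ then has overlap at least $b$.

Let $F,G$ be $(t,\kappa)$-close with $t\le\epsilon$. Replace them by the pair $F',G'$ of Lemma C.2. This preserves closeness, does not decrease $\rho(F)-\rho(G)$, and makes $u$ nondecreasing. Write $F_s=(1-s)F+sG$. Lemma B.2 below gives
$$
\mathfrak R(\Pi^\circ)\ge\rho(F)-\rho(F_{s_0}),\qquad s_0=1/12800.
$$
Under convexity, the right side is at least $s_0(\rho(F)-\rho(G))$. This proves (a).

In general, Lemma C.3 shows that $F_{s_0}$ and $G$ are $(\sqrt{1-s_0}\,t,\kappa)$-close. Taking the supremum over pairs gives
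$$
\omega_\kappa(t)\le\mathfrak R(\Pi^\circ)+\omega_\kappa(\sqrt{1-s_0}\,t),\qquad t\le\epsilon.
$$
Iterating $\lceil2s_0^{-1}\log B\rceil$ times proves (b). ∎

**Lemma B.2.** Let $F,G$ be $(\epsilon,\kappa)$-close, with $u=d(F-G)/d(F+G)$ nondecreasing. For every learner with values in $\Pi^\circ$, there is an environment such that:

1. all reward laws are absolutely continuous with respect to $F+G$;
2. some policy has law $F$, and every policy has law $\preceq F$;
3. $F^{\hat\pi}\preceq F_{s_0}$ with probability greater than $\delta$.

*Proof. Step I: Splitting the pair into levels.* Let $M=(F+G)/2$, so that $dF=(1+u)\,dM$. Define
$$
E_0=\{|u|\le4\epsilon\},\qquad E_j=\{4^j\epsilon<|u|\le4^{j+1}\epsilon\}\quad(j\ge1).
$$
Since $|u|\le1$, these sets are empty beyond some index $J$. Closeness gives
$$
M(|u|>\lambda\epsilon)\le(1+\log\lambda)/\lambda^2\le1/\lambda.
$$
Thus $M(E_j)\le4^{-j}$ and $F(E_0)\ge1/2$.

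Let $W=F(\cdot\mid E_0)$ and $N=(F+M)/2$. Define the measures
$$
P_j=\tfrac12\big(F|_{E_j}+M(E_j)W\big),\qquad Q_j=\tfrac12\big(N|_{E_j}+N(E_j)W\big).
$$
Both have mass $p_j=N(E_j)\le\frac324^{-j}$, and $\sum_jp_j=1$. As measures,
$$
\sum_jP_j=\frac{F+W}2\le\frac32F,\qquad\sum_j(P_j-Q_j)=\frac{F-G}8.\tag{8}
$$

For $j\ge1$, the points of $E_j$ with $u>0$ lie to the right of $E_0$, and those with $u<0$ lie to its left. Hence, for bounded nondecreasing $\phi$,
$$
(P_j-Q_j)\phi=\frac14\int_{E_j}u\,(\phi-W\phi)\,dM\ge0\qquad(j\ge1).\tag{9}
$$

Put $\chi_j=\int(dP_j-dQ_j)^2/dQ_j$. The function $(x,y)\mapsto x^2/y$ is subadditive, and $N\ge M/2$ as measures. These facts and Cauchy–Schwarz give $\chi_j\le\frac12\int_{E_j}u^2dM$. Closeness at $\lambda=4^{m+1}$ then yields
$$
\sum_{j\le m}\chi_j\le2\epsilon^2(1+\kappa m).\tag{10}
$$

*Step II: The environments.* Let $\eta=1/400$. Choose a block uniformly. Within it, give each node of depth $j\le J$ probability $\eta p_j$. These probabilities total at most $192\eta<1$, and we place the remainder on one node of depth $J+1$.

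Plant one trail in each block. At a node of depth $j\le J$ with $p_j>0$, a nonzero action has reward law $P_j/p_j$ if the node and action belong to the planted trail. Otherwise it has law $Q_j/p_j$. Every remaining context–action pair has law
$$
\frac{F-\eta\sum_jP_j}{1-\eta},
$$
which is a probability law by (8).

For a policy $\pi$, let $\mathcal J_i$ be the set of depths $j\le J$ at which its node–action pair in block $i$ differs from the planted one. Then
$$
F^\pi=F-\frac\eta d\sum_{i=1}^d\sum_{j\in\mathcal J_i}(P_j-Q_j).
$$
The planted policy has law $F$. If $\pi$ has the wrong type in block $i$, then $\mathcal J_i$ contains every depth. If it has the right type, then $0\notin\mathcal J_i$.

By (8) and (9), a policy with wrong types in a fraction $q$ of the blocks has $F^\pi\preceq F_{\eta q/8}$. Also $G\preceq F$, because $u$ is nondecreasing with mean zero under $M$. This proves claims 1 and 2. Since $s_0=\eta/32$, it remains to find planted trails for which the learner has $q\ge1/4$ with probability greater than $\delta$.

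*Step III: The information in one type.* Given the planted types, draw the planted paths independently and uniformly down to depth $J$. The law of the design $(X_i,A_i)_{i\le n}$ does not depend on the trails.

Condition on the design, and group the rewards of nonzero actions by block $i$ and type $\tau$. Given the planted types, these groups are independent. Group $(i,\tau)$ has a law $\mathsf Q_{i\tau}$ if $\tau$ is not planted in block $i$. If it is planted, the group has a law $\mathsf P_{i\tau}$, which is a mixture over paths. All other rewards carry no information. By symmetry,
$$
H=\mathbb E\,\mathrm{KL}(\mathsf P_{i\tau}\Vert\mathsf Q_{i\tau})
$$
does not depend on $(i,\tau)$. The expectation here is over the design.

One observation hits a specified block, node of depth $j$ and action in $\{1,\dots,k-1\}$ with probability $\eta p_jb/d$. Consider two paths whose common part ends at depth $m\le J$. Under $\mathsf Q_{i\tau}$, and averaged over the design, the product of their likelihood ratios has mean
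$$
\Big(1+\frac{\eta b}d\sum_{j\le m}\chi_j\Big)^n\le\exp\Big(\frac{D/d+m}{200}\Big).
$$
Here we used (10), $nb\epsilon^2=D$ and $\kappa=d/D$. Two independent paths share depth $m$ with probability $2^{-m}$. By Jensen's inequality, $H$ is at most the logarithm of the second moment of the mixture likelihood ratio. Therefore
$$
H\le\log\sum_{m\ge0}2^{-m}e^{(D/d+m)/200}\le\frac D{200d}+\log3.\tag{11}
$$

*Step IV: Testing.* First suppose $\log(1/\delta)\le10d\log(ek)$, so that $D\le11d\log(ek)$. Draw the planted types independently and uniformly. The mutual information between one type and the data is at most $H$. By Fano's inequality and (11), the learner recovers that type with probability at most
$$
\frac{H+\log2}{\log(64(k-1))}\le\frac{11}{200}+\frac{\log6}{\log64}<\frac12.
$$
Thus $\mathbb Eq\ge1/2$, which implies $\mathbb P(q\ge1/4)\ge1/3>\delta$.

Now suppose $\log(1/\delta)>10d\log(ek)$. Fix distinct types $\tau_1,\tau_2$. Compare the prior that plants $\tau_1$ in every block with the prior that plants $\tau_2$ in every block. Given the design, the two data laws differ in $2d$ independent groups.

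The inequality $\int\sqrt{dP\,dQ}\ge e^{-\mathrm{KL}(P\Vert Q)/2}$ and Jensen's inequality show that the two data laws have Hellinger affinity at least $e^{-dH}$. Every policy has $q\ge1/2$ under at least one of the two priors. We also have $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$. Hence one of the priors gives
$$
\mathbb P(q\ge1/2)\ge\tfrac14e^{-2dH}>\delta.
$$
The last inequality holds because $\log4+2dH\le D/100+3.6d<\log(1/\delta)$.

In either case, some fixed choice of trails achieves at least the averaged probability. ∎

## Appendix C. Auxiliary Lemmas

**Lemma C.1.** For finite measures $P,Q,S$,
$$
\Delta_r^{\rm m}(P,Q)\le\tfrac92\big[\Delta_r^{\rm m}(P,S)+\Delta_r^{\rm m}(S,Q)\big].
$$

*Proof.* Let $\Sigma$ denote the bracket. The divergence is symmetric. Clipping $\phi$ to $[-1,1]$ cannot decrease the objective in (2), so take $\phi$ monotone with $|\phi|\le\min\{r,1\}$.

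Each of $\psi=(\phi_+)^2$ and $\psi=(\phi_-)^2$ is an admissible test with $\psi^2\le\psi$. Hence $S\psi\le3P\psi+2\Delta_r^{\rm m}(P,S)$, and likewise for $Q$. Adding the four inequalities gives
$$
2S\phi^2\le3(P+Q)\phi^2+4\Sigma.
$$
Testing both divergences with $\phi/4$ now gives
$$
(P-Q)\phi\le4\Sigma+\tfrac18(P+Q+2S)\phi^2\le\tfrac92\Sigma+\tfrac12(P+Q)\phi^2.\qquad∎
$$

**Lemma C.2.** For laws $F,G$ on $I$, there are laws $F'\succeq F$ and $G_-\preceq G'\preceq G$ on $I$ such that $d(F'-G')/d(F'+G')$ is nondecreasing and
$$
\Delta_r(F,G_-)\le\Delta_r(F',G')\le\Delta_r^{\rm m}(F,G)\qquad\text{for all }r>0.
$$

*Proof.* Let $\bar u$ minimize $\int(u-\phi)^2dM$ over nondecreasing $\phi:I\to[-1,1]$. A minimizer exists by Helly's selection theorem. Clipping shows that it also minimizes over all bounded nondecreasing $\phi$. For every such $\phi$, therefore,
$$
\int(u-\bar u)(\phi-\bar u)\,dM\le0.\tag{12}
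$$
Replacing $\phi$ by $\bar u+\phi$ gives $\int(u-\bar u)\phi\,dM\le0$, with equality for constants. Thus $F'=(1+\bar u)M$ and $G'=(1-\bar u)M$ are probability laws with $F'\succeq F$ and $G'\preceq G$.

Let $\psi$ be $\bar u$ clipped to $[-r,r]$. Since $\bar u-\psi$ is nondecreasing, (12) gives $\int u\psi\,dM\ge\int\bar u\psi\,dM$. Consequently,
$$
\Delta_r^{\rm m}(F,G)\ge\int(2\bar u\psi-\psi^2)\,dM=\Delta_r(F',G').
$$

The quantile coupling of $F'$ and $F$ gives a Markov kernel $\mathsf K$ on $I$ that never moves a point upward and satisfies $F'\mathsf K=F$. On the exceptional $F'$-null set, let it fix each point. Put $G_-=G'\mathsf K\preceq G'$. The remaining inequality follows from (2) and $(\mathsf K\phi)^2\le\mathsf K(\phi^2)$. ∎

**Lemma C.3.** Let $F,G$ be $(\epsilon,\kappa)$-close, and let $F_s=(1-s)F+sG$. For distinct $s,s'\in[0,1]$, the laws $F_s,F_{s'}$ are $(\tau\epsilon,\kappa)$-close, where
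$$
\tau=\frac{|s-s'|}{\sqrt{\min\{s+s',\,2-s-s'\}}}.
$$
Consequently, $\omega_\kappa(t\epsilon)\le\lceil3t\rceil\,\omega_\kappa(\epsilon)$ for $t\ge1$.

*Proof.* Let $a=|s-s'|$, and let $m\le1$ be the minimum in the denominator. We have $F_s+F_{s'}\ge m(F+G)$ as measures. Rescaling $\phi$ in (2) gives
$$
\Delta_r(F_s,F_{s'})\le\frac{a^2}m\Delta_{rm/a}(F,G)\le\tau^2\Delta_{r/\tau}(F,G).
$$
This proves the first claim.

If $s=\sin^2\theta$ and $s'=\sin^2\theta'$, then $\tau\le\sqrt2|\theta-\theta'|$. Given a $(t\epsilon,\kappa)$-close pair, divide the quarter circle into $\lceil3t\rceil$ equal arcs. Consecutive mixtures are $(\epsilon,\kappa)$-close, and summing their differences in $\rho$ proves the second claim. ∎

**Lemma C.4.** Let $q$ be a probability vector on $\{1,\dots,n\}$, and let $0<t\le1$.

(i) Suppose a class of Natarajan dimension at most $d$ uses at most $k$ actions at each $x_i$. Then it has a $t$-net of size at most $(4ek^2/t)^{2d}$ for the distance $q\{i:\pi(x_i)\ne\pi'(x_i)\}$.

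(ii) A coordinatewise totally ordered subset of $[0,1]^n$ has a $t$-net in $L_2(q)$ of size at most $1+t^{-2}$.

*Proof.* (i) We use the standard random extraction argument. By Haussler and Long (1995), such a class has at most $\sum_{i\le d}\binom mik^{2i}\le(emk^2/d)^d$ restrictions to $m\ge d$ points.

Take $N\ge2$ policies at pairwise distance greater than $t$. A sample from $q$ of size $m=\max\{d,\lceil2t^{-1}\log N\rceil\}$ separates all of them with positive probability. With $y=N^{1/d}$, we obtain
$$
y\le\frac{ek^2}t(1+2\log y)\le\frac{4ek^2}t\sqrt y.
$$
This bounds $N$ as claimed, and a maximal packing is a net.

(ii) For comparable $g,g'$, we have $\|g-g'\|_{L_2(q)}^2\le|qg-qg'|$. Partition the possible means into intervals of length $t^2$. ∎

**Lemma C.5.** Use the notation of Appendix B.1.

(i) If $V$ is bounded and $tV\subseteq V$ for all $t\in[0,1]$, then $\mathbb Ee^{S_V/32}\le2e^{\mathbb ES_V/16}$.

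(ii) For every $a\in\mathbb R^n$, we have $\mathbb ES_{a\odot\Psi}\le C\log(2+\|a\|^2)$.

*Proof.* (i) By shrinking $v$, the supremum can be restricted to vectors with $\langle\xi,v\rangle\ge\|v\|^2$. These satisfy $\|v\|^2\le S_V(\xi)$. Hence
$$
S_V(\xi)-S_V(\xi')\le2\sqrt{S_V(\xi)}\,\|\xi-\xi'\|,
$$
so $\sqrt{S_V}$ is $2$-Lipschitz. Let $X=\sqrt{S_V}-\mathbb E\sqrt{S_V}$. Gaussian concentration gives $\mathbb Ee^{sX}\le e^{2s^2}$ for all real $s$, and therefore $\mathbb Ee^{X^2/16}\le\sqrt2$. Now use $S_V\le2\mathbb ES_V+2X^2$.

(ii) The objective splits over the positive and negative parts of $\psi$. By changing signs and reversing the order, at the cost of a factor $4$, it suffices to treat nonincreasing $\psi\in[0,1]^n$.

Write $\psi_j=\sum_{i\ge j}\nu_i$, with $\nu_i\ge0$ and $\sum_i\nu_i\le1$. Put $t_i=\sum_{j\le i}a_j^2$ and $U_i=\sum_{j\le i}a_j\xi_j$. The objective equals
$$
2\sum_i\nu_iU_i-\sum_{i,i'}\nu_i\nu_{i'}\min\{t_i,t_{i'}\}.
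$$
Group the indices into $B_0=\{i:t_i\le1\}$ and $B_m=\{i:2^{m-1}<t_i\le2^m\}$ for $m\ge1$. Let $U_m^*=\max_{i\in B_m}|U_i|$, with value $0$ for an empty group. Dropping the cross terms between groups bounds the objective by
$$
2U_0^*+\sum_{m\ge1}\big[2\nu(B_m)U_m^*-2^{m-1}\nu(B_m)^2\big]\le2U_0^*+\sum_{m\ge1}2^{1-m}(U_m^*)^2.
$$
Doob's inequality gives $\mathbb E(U_m^*)^2\le4\cdot2^m$. At most $C\log(2+\|a\|^2)$ groups are nonempty, which proves the claim. ∎
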